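# Even Dither Harmonics Tilt the Objective of Dynamic Event-Triggered Extremum Seeking at Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which function is optimized by the dynamic event-triggered extremum seeking scheme of Rodrigues, Oliveira, Hsu, Diagne and Krstic. We analyze the implemented loop with a symmetric definite gain, a small relative threshold $\rho$, a small dither amplitude $a$, a fast dither, and a map $Q$ that does not vanish in the operating region. In this regime the trigger replaces $Q(\theta)$ by $Q(\theta)\exp(-b^T\theta)$. The vector $b$ is explicit: it has order $\rho\ln(1/\rho)/a$ in the channels probed at even harmonics and is zero in the others. For quadratic maps with a positive minimum, a sharp threshold on $b$ separates local convergence near a displaced point from escape out of any prescribed ball. For quadratic maps with at least two inputs, using odd harmonics and replacing one sine by a cosine makes both the static and the dynamic trigger Zeno-free, and makes their contribution to the error exponentially small in $1/\rho$.

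## 1. Introduction

Extremum seeking control (ESC) optimizes an unknown map by probing it with small sinusoids and demodulating the response. Its stability theory rests on averaging [2, 3]. Event-triggered control updates the input only when the sampling error becomes too large, according to either a static test [4] or a test involving a filter state [5].

Rodrigues, Oliveira, Hsu, Diagne and Krstic [1] combined the two methods for multivariable static maps. Their analysis, like those in [6, 7], applies the triggering rule to the averaged gradient estimate. The implemented rule acts on the raw estimate, which oscillates with amplitude of order $|Q|/a$ even at the optimizer.

Two later approaches treat an implemented loop by changing it. Abdelgalil and Poveda [8] place a low-pass filter before the trigger. Rodrigues, Oliveira, Krstić and Jiang [9, 10] observe that zero crossings of the estimate obstruct a purely relative static rule, and add an offset. For a relative threshold $\rho$, the small-gain bound in [10] contains a residual term of order $\rho/a$ and holds in a region of radius $\mathcal O(a)$. Both [8] and [9] leave dynamic triggers for future work.

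These results bound the sampling error without identifying its mean. We ask instead: *what does the dynamic scheme of [1] optimize?* For a symmetric definite gain, small $\rho$ and $a$, a fast dither and a nonvanishing map, we prove the following.

- The equilibria of the true average system are the critical points of the tilted map $Q(\theta)\exp(-b^T\theta)$ (Theorem 1). The vector $b$ is nonzero exactly when some probing frequency is an even multiple of the fundamental one.
- For a quadratic map with minimum $Q^*>0$ and Hessian $H^*$, the threshold between local convergence and escape is $2Q^*b^TH^{*-1}b=1$ (Theorem 2). In particular, the $\mathcal O(a+1/\omega)$ estimate in [1, Theorem 2] can fail for the implemented loop.
- For quadratic maps with two or more inputs, a change of dither alone reduces the term due to either trigger of [1] to $\mathcal O(\exp(-c_0/\rho)/a)$, on a region independent of $a$ (Theorem 3). No additional filter or offset is needed. Unlike those in [10], the constants are not explicit.

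Section 2 formulates the problem and Section 3 presents the average system. Sections 4 and 5 treat the original and the modified dither. Section 6 gives an example and Section 7 concludes. The averaging lemma is proved in the Appendix.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\|v\|_A=(v^TAv)^{1/2}$ for $A>0$. The mean over one period is $\langle\cdot\rangle$. Positive constants $c,C$, and those implicit in $\mathcal O(\cdot)$, depend only on the fixed data and on the sets and bounds named in each statement. With the same uniformity, $o(1)$ tends to zero as the three parameters in (3) do.

## 2. Problem Formulation

Let $Q\in C^2(\mathbb R^n)$ be the unknown map. The main example is

$$Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^TH^*(\theta-\theta^*),\qquad H^*=H^{*T}>0,\quad Q^*\ne0. \tag{1}$$

The following assumptions are in force throughout.

**Assumption 1.** The gain satisfies $K=K^T<0$.

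**Assumption 2.** The probing frequencies are $n_i\omega$, where the *harmonics* $n_1,\dots,n_n$ are distinct positive integers with greatest common divisor one.

Maximization is covered by the substitution $(Q,K)\mapsto(-Q,-K)$, which leaves the trajectories unchanged. Any distinct, rationally related frequencies satisfy Assumption 2, with common period $T=2\pi/\omega$.

### 2.1 Sample-and-Hold Extremum Seeking

For $t\in[t_k,t_{k+1})$, the loop is

$$\theta=\hat\theta+S(t),\qquad \hat G=M(t)Q(\theta),\qquad \dot{\hat\theta}=K\hat G(t_k),\qquad e=\hat G(t_k)-\hat G(t),$$

where $S_i=a_i\sin(n_i\omega t+\varphi_i)$ and $M_i=(2/a_i)\sin(n_i\omega t+\varphi_i)$. We write $a_i=a\bar a_i$, with $\bar a_i>0$ and $\sum_i\bar a_i^2=1$.

**Definition 1 (Dithers).** The *sine dither*, used in [1], has all $\varphi_i=0$. The *quadrature dither* has $n\ge2$, all $n_i$ odd, $\varphi_1=\pi/2$, and $\varphi_i=0$ for $i\ge2$.

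### 2.2 Event-Triggered Control Mechanism

**Definition 2 (Triggering conditions of [1]).** Let $\Xi=\sigma\alpha\|\hat G\|^2-\beta\|e\|\|\hat G\|$, with $\sigma,\alpha,\beta>0$, and let $t_0=0$. Given $\gamma,\mu>0$, the *dynamic trigger* is

$$\dot\upsilon=-\mu\upsilon+\Xi,\qquad t_{k+1}=\inf\{t>t_k:\ \upsilon+\gamma\Xi<0\}. \tag{2}$$

The *static trigger* is $t_{k+1}=\inf\{t>t_k:\Xi<0\}$.

We fix $Q,K,\bar a_i,n_i,\gamma,\mu$. The small parameters are

$$\rho=\frac{\sigma\alpha}{\beta},\qquad a,\qquad \epsilon=\frac1{a^2\omega}. \tag{3}$$

With the sine dither, $\hat G(0)=0$, so initially $e=-\hat G$. If $\rho<1$ and $Q(\hat\theta(0))\neq0$, the static trigger then gives $t_1=t_0$, and so does (2) with $\upsilon(0)=0$. Hence the sine dither will always be used with the dynamic trigger and $\upsilon(0)>0$.

## 3. Closed-Loop System

### 3.1 Time-Scaling System

Let $s=\omega t$ and $s_k=\omega t_k$, and let a prime denote $d/ds$. Write $S=a\,d(s)$ and $M=m(s)/a$, so that $\langle m\rangle=0$ and $\langle md^T\rangle=I$. In the variables

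$$x=\hat\theta,\qquad g=a\hat G=m(s)Q(x+a\,d(s)),\qquad E=ae,\qquad w=\frac{a^2\upsilon}{\gamma\sigma\alpha},$$

the loop becomes

$$x'=a\epsilon K(g+E),\qquad \omega w'=-\mu w+\frac1\gamma\Big(\|g\|^2-\frac{\|E\|\|g\|}{\rho}\Big). \tag{4}$$

Between events,

$$\|E\|\|g\|\le\rho\,(\|g\|^2+w), \tag{5}$$

with equality as $s\uparrow s_{k+1}$. The static trigger corresponds to setting $w\equiv0$. From (4) and (5),

$$-(\mu+1/\gamma)\,w\le\omega w'\le-\mu w+\|g\|^2/\gamma. \tag{6}$$

If $w(0)>0$, then $w$ has a positive lower bound on each bounded time interval. If $x$ is bounded there, then $g$ is bounded and Lipschitz, and equality in (5) bounds the inter-event times from below. Thus a solution with $\upsilon(0)>0$ either exists for all time without Zeno behavior or is unbounded.

### 3.2 Average System

For the sine dither, define

$$\Lambda=\frac{\langle\|m\|^2\rangle}{1+2\gamma\mu}=\frac{2\sum_l\bar a_l^{-2}}{1+2\gamma\mu},\qquad z=\frac w\Lambda,\qquad \kappa=\mu+\frac1{2\gamma},\qquad\lambda=\frac{\rho\ln(1/\rho)}a .$$

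The *tilt* $b\in\mathbb R^n$ has $b_i=0$ if $n_i$ is odd, and

$$b_i=\frac{\rho\ln(1/\rho)}{2\pi(1+2\gamma\mu)}\;\frac{\sum_l a_l^{-2}}{\sum_l n_l^2a_l^{-2}}\;\frac{n_i}{a_i}\qquad\text{if $n_i$ is even.} \tag{7}$$

It equals $\lambda$ times a fixed vector. The average system, defined where $Q(x)\ne0$ and $z>0$, is

$$\dot x=K\Big(\nabla Q(x)-\frac{z}{Q(x)}\,b\Big),\qquad \dot z=\kappa\,\big(Q(x)^2-z\big). \tag{8}$$

Its equilibria are given by $z=Q^2$ and $\nabla Q=Qb$. They are therefore the critical points of $Q(x)\exp(-b^Tx)$.

Let $X_j=(x_j,z_j)$ be the state of the implemented loop at $s=\pi/2+2\pi j$. Put

$$\eta=a+\epsilon+\rho/a+\rho\ln(1/\rho),$$

and note that $\eta=o(1)(1+\lambda)$.

**Lemma 1.** *Consider the sine dither and the dynamic trigger. Let $\mathcal X\subset\{Q\ne0\}$ be compact, let $0<z_-<z_+$, and let $\rho,a,\epsilon$ be sufficiently small. If $x_j\in\mathcal X$ and $0<z_j\le z_+$, then the solution exists throughout the next period. During that period $x-x_j=\mathcal O(a\epsilon)$ and $z-z_j=\mathcal O(1/\omega)$, and*

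$$z_{j+1}=z_j+T\big[\kappa(Q(x_j)^2-z_j)+o(1)\big]. \tag{9}$$

*If also $z_j\ge z_-$, then*

$$x_{j+1}=x_j+TK\Big[\nabla Q(x_j)-\frac{z_j}{Q(x_j)}\,b+\mathcal O(\eta)\Big], \tag{10}$$

*and the number of events in that period is*

$$N_j=\frac1\rho\Big(\int_0^{2\pi}\frac{\|m\|\|m'\|}{\|m\|^2+\Lambda z_j/Q(x_j)^2}\,ds+o(1)\Big). \tag{11}$$

*The same bounds on the variation of $x$ and $z$ hold on $[0,\pi/2]$ when $x(0)\in\mathcal X$ and $0<z(0)\le z_+$.*

**Remark 1.** The vector $g$ passes through the origin twice per period. Near each passage, (5) tolerates errors as large as $\rho w/\|g\|$, and their integral produces the logarithm in (7). An odd harmonic crosses zero in opposite directions at the two passages, so its errors cancel to leading order. An even harmonic crosses in the same direction, so its errors add.

## 4. Dynamic Event-Triggering with the Sine Dither

Theorem 1 relates the implemented loop to the tilted map on finite and infinite horizons.

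**Theorem 1.** *Let $Q\in C^2(\mathbb R^n)$. Consider the sine dither and the dynamic trigger with $\upsilon(0)>0$, and let $\rho,a,\epsilon\to0$.*

*(a) Suppose that $\lambda$ has a finite limit, so that $b\to b^0$, and that $(\hat\theta(0),z(0))$ converges to a point with $Q\neq0$ and $z>0$. Then $(\hat\theta(t),z(t))$ converges to the corresponding solution of (8) with $b=b^0$, uniformly on compact subintervals of its interval of existence.*

*(b) Let $\mathcal X\subset\{Q>0\}$ be compact, with no restriction on $\lambda$. Every solution with $\hat\theta(t)\in\mathcal X$ for all $t\in[t_*,\infty)$ satisfies*

$$\limsup_{t\to\infty}\frac1t\int_{t_*}^t\big\|\nabla\ln Q(\hat\theta(\tau))-b\big\|^2d\tau\le o(1)(1+\lambda)^2. \tag{12}$$

*Proof:* We treat the two horizons separately.

*A. Finite Horizon*

Take a compact tube around the limiting trajectory, inside the domain of (8). The vector field is Lipschitz there. By Lemma 1, while $X_j$ is in the tube it follows the Euler scheme for (8) with $b=b^0$, with step $T\to0$ and error $o(1)T$ per step. The discrete Grönwall inequality keeps $X_j$ within $o(1)$ of the limiting trajectory, and hence in the tube. The variation between samples is also $o(1)$.

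*B. Infinite Horizon*

By (6), eventually $z\le z_+$, with $z_+$ depending only on $\mathcal X$ and the fixed data. By (9), eventually $z_j\ge z_-:=\frac12\min_{\mathcal X}Q^2$. Consider

$$V(x,z)=\frac{Q(x)^2}{2z}+\frac12\ln z-b^Tx .$$

Differentiation shows that (8) is the gradient system

$$\dot x=\frac zQ\,K\nabla_xV,\qquad\dot z=-2\kappa z^2\,\partial_zV .$$

The Hessian of $V$ does not depend on $b$ and is bounded near $\mathcal X\times[z_-,z_+]$. The increment $X_{j+1}-X_j$ is both $o(1)$ and $\mathcal O(T(1+\lambda))$. Taylor's formula, (9), (10) and Young's inequality therefore give, for large $j$,

$$V(X_{j+1})-V(X_j)\le-cT\|\nabla V(X_j)\|^2+T\,o(1)(1+\lambda)^2 .$$

Since $V(X_j)$ is bounded in $j$, the Cesàro means of $\|\nabla V(X_j)\|^2$ have upper limit at most $o(1)(1+\lambda)^2$. Now (12) follows from the identity

$$\nabla\ln Q-b=\nabla_xV+\frac{2z}{Q}\,(\partial_zV)\,\nabla Q$$

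and from $x-x_j=o(1)$ within each period. $\square$

For the map (1), define $D=2Q^*b^TH^{*-1}b$. A critical point of the tilted map has the form $\theta^*+qH^{*-1}b$, where $q=Q^*+\frac12q^2\,b^TH^{*-1}b$. There is none if $D>1$. If $D<1$, put

$$q_b=\frac{2Q^*}{1+\sqrt{1-D}},\qquad\theta_b=\theta^*+q_bH^{*-1}b. \tag{13}$$

Then $Q(\theta_b)=q_b$ and $q_b\,b^TH^{*-1}b=1-\sqrt{1-D}$. At a critical point, the Hessian of the tilted map is a positive multiple of $H^*-qbb^T$. Hence $\theta_b$ is its only local minimizer.

**Theorem 2.** *Consider the map (1), the sine dither and the dynamic trigger with $\upsilon(0)>0$.*

*(a) Let $\rho,a,\epsilon\to0$, with $\lambda$ tending to a finite limit, $b\to b^0$ and $D\to D^0\in(-3,1)$. Then $X^0=(\theta_{b^0},q_{b^0}^2)$ is a locally exponentially stable equilibrium of (8) with $b=b^0$. Let $(\hat\theta(0),z(0))$ lie in a fixed compact subset of its region of attraction. For parameters close enough to their limits, the solution exists for all time, $t_{k+1}-t_k\ge c\rho/\omega$, and*

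$$\limsup_{t\to\infty}\|\theta(t)-\theta_b\|\le o(1)\|b\|+\mathcal O\Big(a+\frac\rho a+\epsilon\Big). \tag{14}$$

*(b) For all $D_1>1$ and $R>0$ there is $\delta>0$ with the following property. If $\rho,a,\epsilon<\delta$ and $D\ge D_1$, then every solution satisfies $\limsup\|\hat\theta(t)-\theta^*\|\ge R$ as $t$ tends to the end of its interval of existence.*

*Proof:* The argument has three parts: stability, dwell time and escape.

*A. Stability Analysis*

In this paragraph write $b,q,D$ for the limiting values. With $\xi=x-\theta_b$ and $\zeta=(z-q^2)/q$, the linearization of (8) is

$$\dot\xi=K\big((H^*+qbb^T)\xi-b\zeta\big),\qquad\dot\zeta=\kappa\,(2q\,b^T\xi-\zeta).$$

The positive definite function $L=-\frac12\xi^TK^{-1}\xi+\zeta^2/(4\kappa|q|)$ satisfies

$$\dot L=-\xi^TH^*\xi+|q|(b^T\xi)^2-\frac{\big(\zeta-(q+|q|)\,b^T\xi\big)^2}{2|q|}.$$

By the Cauchy–Schwarz inequality, $|q|(b^T\xi)^2\le|1-\sqrt{1-D}|\,\xi^TH^*\xi$. The factor is less than one for $-3<D<1$, so $X^0$ is exponentially stable.

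The converse Lyapunov theorem [11, Theorem 4.17] provides a smooth function $U$ on the region of attraction. It is positive definite about $X^0$, has compact sublevel sets, and satisfies $\dot U\le-W$ along the limiting system, with $W$ continuous and positive definite about $X^0$. Choose $\ell_1$ greater than the maximum of $U$ on the set of initial states. On $\{U\le\ell_1\}$, Lemma 1 gives

$$U(X_{j+1})-U(X_j)\le T\,[-W(X_j)+o(1)].$$

Fix $\ell_0\in(0,\ell_1/2)$. For parameters close to their limits, the right-hand side is at most a fixed negative multiple of $T$ on $\{\ell_0\le U\le\ell_1\}$, and is less than $\ell_0$ on $\{U\le\ell_0\}$. Thus $X_j$ stays in $\{U\le\ell_1\}$ and eventually remains in $\{U\le2\ell_0\}$. Since $\ell_0$ is arbitrary, $\limsup_j\|X_j-X^0\|=o(1)$.

Consequently $z_j/Q(x_j)=q_b+o(1)$ for large $j$, and (10) becomes

$$x_{j+1}-\theta_b=(I+TKH^*)(x_j-\theta_b)+TK\big[o(1)\,b+\mathcal O(\eta)\big].$$

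For small $T$, the matrix $I+TKH^*$ contracts $\|\cdot\|_{H^*}$ by a factor $1-cT$. Hence $\limsup_j\|x_j-\theta_b\|\le o(1)\|b\|+\mathcal O(\eta)$. This proves (14), because $\rho\ln(1/\rho)=\lambda a=\mathcal O(a)$ and $\theta-x_j=\mathcal O(a)$ within each period.

*B. Avoidance of Zeno Behavior*

Along these solutions $w\ge c$, while $g$ and $g'$ are $\mathcal O(1)$. Equality in (5) gives $s_{k+1}-s_k\ge c\rho$.

*C. Escape*

Here $D>1$ forces $Q^*>0$. A solution violating the conclusion of (b) is bounded. It therefore exists for all time and eventually stays in the closed ball of radius $R$ about $\theta^*$, so (12) applies. On the other hand, at every point,

$$\|\nabla\ln Q\|_{H^{*-1}}=\frac{\sqrt{2(Q-Q^*)}}{Q}\le\frac1{\sqrt{2Q^*}}=\frac{\|b\|_{H^{*-1}}}{\sqrt D}.$$

Therefore

$$\|\nabla\ln Q-b\|_{H^{*-1}}\ge(1-D_1^{-1/2})\,\|b\|_{H^{*-1}}\ge c\,(1+\lambda).$$

The last step uses $\|b\|_{H^{*-1}}\ge(2Q^*)^{-1/2}$ and the proportionality of $b$ to $\lambda$. This contradicts (12) for small $\delta$. $\square$

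**Remark 2.** For $Q^*>0$ one has $D\ge0$, so the threshold $D=1$ is sharp. Suppose also that some harmonic is even, for instance $(n_1,n_2)=(1,4)$. Fix $R=1$ and a sufficiently small $\sigma$. Then $D\to\infty$ as $a\to0$, and part (b) applies for all small $a$ and all sufficiently large $\omega$. The estimate $\|\theta(t)-\theta^*\|\le M_\theta\exp(-mt)+\mathcal O(a+1/\omega)$ of [1, Theorem 2] therefore fails for the implemented loop.

**Remark 3.** If all harmonics are odd, then $b=0$ and (14) bounds the distance to $\theta^*$ itself. For $Q^*>0$ this result is semiglobal, since (8) is then a globally asymptotically stable cascade.

## 5. Static and Dynamic Event-Triggering with the Quadrature Dither

For the quadrature dither, neither $m$ nor $m'$ vanishes. Indeed, a common zero of $\cos n_1s$ and $\sin n_2s$ would give $n_2(2i+1)=2ln_1$ for some integers $i,l$, which is impossible for odd $n_2$. The same argument applies to $\sin n_1s$ and $\cos n_2s$. Moreover, $m(s+\pi)=-m(s)$ and $d(s+\pi)=-d(s)$.

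Mixing sines and cosines is familiar in ESC. The next theorem shows its effect on the triggers of [1].

**Theorem 3.** *Consider the map (1) and the quadrature dither. Let $\mathcal E_R=\{x:\|x-\theta^*\|_{H^*}\le R\}$ be an ellipsoid on which $Q\ne0$; every $R$ is allowed if $Q^*>0$. Use the static trigger, or the dynamic trigger with $0\le w(0)\le w_0$. There are $c_0,c_1,C,\delta>0$ such that, if*

$$\max\{\rho,\ a,\ \epsilon,\ \exp(-c_0/\rho)/a\}<\delta,$$

*then every solution with $\hat\theta(0)\in\mathcal E_R$ exists for all time and satisfies*

$$\|\theta(t)-\theta^*\|\le C\exp(-c_1t)\,\|\hat\theta(0)-\theta^*\|+C\Big(a+\frac{\exp(-c_0/\rho)}a+\epsilon\Big). \tag{15}$$

*In addition, $\rho/(C\omega)\le t_{k+1}-t_k\le C\rho/\omega$ for all $k$.*

*Proof:* We construct a smooth periodic signal that has almost the same integral as the held signal between consecutive events. The construction iterates a correction about $1/\rho$ times on shrinking complex strips. This device is due to Neishtadt [12]; see also [13].

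Choose $R'>R$ with $Q\ne0$ on $\mathcal E_{R'}$. Until $x$ leaves $\mathcal E_{R'}$, (4) and (6) give $0\le w\le\bar w$ for a constant $\bar w$, together with $x'=\mathcal O(a\epsilon)$ and $w'=\mathcal O(1/\omega)$.

*A. The Frozen Event Map*

Put $P=(q,p,w)=(Q(x),\,aH^*(x-\theta^*),\,w)$. With the state frozen, the signal $g$ is

$$\bar g(s;P)=m(s)\Big(q+p^Td(s)+\frac{a^2}2\,d(s)^TH^*d(s)\Big),\qquad\langle\bar g\rangle=p .$$

After an event at $s$, equality in (5) at time $s+\rho\tau$ reads $\Phi=0$, where

$$\Phi(\tau,s;P)=\tau\,\Big\|\int_0^1\bar g'(s+\rho\tau u)\,du\Big\|\,\|\bar g(s+\rho\tau)\|-\|\bar g(s+\rho\tau)\|^2-w .$$

Let $\mathcal P_0=Q(\mathcal E_{R'})\times\{0\}\times[0,\bar w]$, which is compact and convex. Let $\mathcal P_r$ be its complex $r$-neighborhood. For $\rho=a=0$, $P\in\mathcal P_0$ and real $s$,

$$\Phi=\tau q^2\|m'\|\|m\|-q^2\|m\|^2-w .$$

The slope in $\tau$ has a positive lower bound, and the root lies in $[2/B,B/2]$ for a constant $B$.

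Extend $\|v\|=(v^Tv)^{1/2}$ holomorphically near nonzero real vectors. By compactness and Rouché's theorem, there is $r>0$ such that, for $|\operatorname{Im}s|<r$, $P\in\mathcal P_r$ and $\rho,a<r$, the function $\Phi$ has exactly one root $\phi(s;P)$ in $|\tau|<B$, and this root is simple. Hence $\phi$ is holomorphic in $(s,P)$, $2\pi$-periodic in $s$, and real for real arguments.

After decreasing $r$, for real arguments we also have $\phi\in[1/B,3B/4]$ and $\partial_\tau\Phi\ge c$ on $[0,B]$. If $p=0$, then $\bar g(s+\pi)=-\bar g(s)$, so $\phi$ is $\pi$-periodic by uniqueness.

*B. An Equivalent Smooth Signal*

For fixed $P\in\mathcal P_r$, define

$$(\mathcal Af)(s)=\int_0^1f\big(s+\rho\,\phi(s;P)\,u\big)\,du .$$

Let $|f|_{r_1}$ be the supremum of $\|f\|$ on $|\operatorname{Im}s|<r_1$. For holomorphic $f$ and $B\rho<\ell<r_1\le r$, Cauchy's estimate gives

$$|f-\mathcal Af|_{r_1-\ell}\le\frac{B\rho}{\ell-B\rho}\,|f|_{r_1}. \tag{16}$$

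Put $f_i=(I-\mathcal A)^i\bar g$ and $J=\lfloor r/(12B\rho)\rfloor$. Apply (16) once with $\ell=r/2$, and then $J$ times with $\ell=3B\rho$. This yields $|f_{i+1}|_{r/4}\le C\rho\,2^{-i}$ for $0\le i\le J$.

The function $\chi=\sum_{i=0}^Jf_i$ satisfies $\mathcal A\chi=\bar g-f_{J+1}$. With $c_0=r\ln2/(12B)$, for real $s$ and $P\in\mathcal P_r$,

$$\chi-\bar g=\mathcal O(\rho),\qquad\mathcal A\chi-\bar g=\mathcal O(\exp(-c_0/\rho)). \tag{17}$$

By Cauchy's estimate in $P$, the difference $\chi-\bar g$ is $\mathcal O(\rho)$-Lipschitz on $\mathcal P_{r/2}$, and $\chi$ is $\mathcal O(1)$-Lipschitz there. If $p=0$, then $\mathcal A$ preserves the relation $f(s+\pi)=-f(s)$, so $\langle\chi-\bar g\rangle=0$. It follows that

$$\langle\chi(\cdot;P)\rangle=p+\mathcal O(\rho\|p\|),\qquad P\in\mathcal P_{r/2}. \tag{18}$$

*C. Avoidance of Zeno Behavior*

Consider an event $s_k$ occurring before $x$ leaves $\mathcal E_{R'}$. Let $P_k$ be the value of $P$ at $s_k$; it lies in $\mathcal P_{r/2}$ for small $a$. Continue the flow with the held value $g(s_k)=\bar g(s_k;P_k)$ over $[s_k,s_k+B\rho]$. On this interval,

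$$g=\bar g(\cdot;P_k)+\mathcal O(a\epsilon\rho),\qquad w=w(s_k)+\mathcal O(\rho/\omega).$$

Thus, at $s=s_k+\rho\tau$,

$$\|E\|\|g\|/\rho-\|g\|^2-w=\Phi(\tau,s_k;P_k)+\mathcal O(a\epsilon).$$

Since $\partial_\tau\Phi\ge c$, we obtain

$$s_{k+1}-s_k=\rho\,\big(\phi(s_k;P_k)+\mathcal O(a\epsilon)\big)\in[\rho/(2B),\,B\rho]. \tag{19}$$

*D. Stability Analysis*

By (19), the mean of the bounded function $\chi(\cdot;P_k)$ over $[s_k,s_{k+1}]$ differs from $(\mathcal A\chi)(s_k)$ by $\mathcal O(a\epsilon)$. By (17), there is a constant vector $\psi_k=\mathcal O(\exp(-c_0/\rho)+a\epsilon)$ such that

$$(s_{k+1}-s_k)\,g(s_k)=\int_{s_k}^{s_{k+1}}\big(\chi(s;P_k)+\psi_k\big)\,ds .$$

Define $\bar x(0)=x(0)$ and $\bar x'=a\epsilon K(\chi(s;P_k)+\psi_k)$ on $[s_k,s_{k+1})$. Then $\bar x=x$ at every event, and $\bar x-x=\mathcal O(a\epsilon)$ in between.

Let $\xi_j=\bar x(2\pi j)-\theta^*$. The values $P_k$ used during $[2\pi j,2\pi(j+1)]$ differ from $P(2\pi j)$ by $\mathcal O(a\epsilon)$. Integrating over this period, and using (18) and $2\pi a\epsilon=T/a$, gives

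$$\xi_{j+1}=\xi_j+TK\big[H^*\xi_j+\mathcal O(\rho\|\xi_j\|)+\mathcal O(\exp(-c_0/\rho)/a+\epsilon)\big].$$

For small $\rho$, the contraction of $I+TKH^*$ absorbs the term $\mathcal O(\rho\|\xi_j\|)$. Therefore

$$\|\xi_j\|_{H^*}\le(1-c_1T)^j\|\xi_0\|_{H^*}+C\big(\exp(-c_0/\rho)/a+\epsilon\big). \tag{20}$$

Up to a first exit from $\mathcal E_{R'}$, this gives $\|x-\theta^*\|_{H^*}\le R+\mathcal O(\delta)<R'$. Hence no exit occurs, and (19) and (20) hold for all time. Finally, $\theta-\theta^*=\xi_j+\mathcal O(a)$ during the $j$th period, which proves (15). $\square$

The two dithers can now be compared at equal accuracy.

**Corollary 1.** *Consider the map (1) with $Q^*>0$ and the dynamic trigger. Require $\limsup_{t\to\infty}\|\theta(t)-\theta^*\|\le\Delta$, where $\Delta\to0$, $\rho\to0$, $a\to0$ and $\epsilon\le\Delta$.*

*(a) A sine dither with an even harmonic eventually needs at least $c\,\Delta^{-2}\ln(1/\Delta)$ events per period, and this order is attained.*

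*(b) With the quadrature dither, $\mathcal O(\ln(1/\Delta))$ events per period suffice.*

*Proof:* For (a), $x$ eventually stays in a fixed ball. As in the proof of Theorem 1(b), eventually $z_j\in[z_-,z_+]$. Within a period $x$ moves by $o(a)$ while $S$ oscillates with amplitude of order $a$. Hence $a=\mathcal O(\Delta)$, and $x_j-\theta^*=\mathcal O(\Delta)$ for large $j$.

Taking Cesàro means in (10) gives $\|b\|=\mathcal O(\Delta+\eta)=\mathcal O(\Delta)+o(1)\lambda$. Since $\|b\|\ge c\lambda$, we get $\lambda=\mathcal O(\Delta)$, that is, $\rho\ln(1/\rho)=\mathcal O(\Delta^2)$. The lower bound follows from (11).

For attainment, take $a=\epsilon=c\Delta$ with $c$ small and $\rho\ln(1/\rho)=a^2$, and use (11), (13) and (14). For (b), take $a=\epsilon=c\Delta$ and $\exp(-c_0/\rho)=a^2$ in Theorem 3. $\square$

These counts are per dither period, so the event rate in physical time grows with $\omega$ for both dithers.

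## 6. Numerical Example

We use the data of [1]:

$$H^*=\begin{bmatrix}100&30\\30&20\end{bmatrix},\quad Q^*=100,\quad\alpha=1,\quad\beta=3.1521,\quad\mu=0.432,\quad\gamma=0.0542 .$$

The simulations in [1] have frequency ratio $1:7$, for which $b=0$. Take instead the ratio $1:4$, with $\sigma=0.01$ and $a_1=a_2$. Then (7) gives $b_1=0$ and $b_2\approx1.306\times10^{-3}/a_2$.

| $a_1=a_2$ | $D$ | $\theta_b-\theta^*$ |
|---|---|---|
| 0.1 | 0.003 | $(-0.04,\ 0.12)$ |
| 0.02 | 0.078 | $(-0.18,\ 0.61)$ |
| 0.01 | 0.310 | $(-0.39,\ 1.30)$ |
| 0.005 | 1.240 | no equilibrium |

Reducing the dither moves the equilibrium of (8) away from the optimizer and finally removes it. The entries are evaluations of (7) and (13), not simulations. They presuppose a large $\omega$ and omit terms of relative order $1/\ln(1/\rho)$, which decay slowly.

## 7. Conclusion

For small thresholds, small and fast dithers, and nonvanishing maps, the dynamic trigger of [1] changes the objective from $Q(\theta)$ to $Q(\theta)\exp(-b^T\theta)$. The tilt comes from the even harmonics. For quadratic maps it makes the outcome depend on the optimal value $Q^*$, and for $Q^*>0$ it causes escape above a sharp threshold. For quadratic maps with at least two inputs, the quadrature dither makes the contribution of either trigger exponentially small.

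The results do not cover $Q^*=0$, the borderline $D=1$, the range $D\le-3$, or thresholds that are not small. We also do not know whether the term $\rho/a$ in (14) is attained by a sine dither with only odd harmonics.

## Appendix: Proof of Lemma 1

Write $q=Q(x_j)$, and shift $s$ so that the period is $[\pi/2,5\pi/2]$. By Assumption 2, $m$ vanishes exactly on $\pi\mathbb Z$.

*A. Slow Variation*

Since $m(\pi/2)\ne0$, (5) shows that the value held at the start of the period is $\mathcal O(1)$. Later held values are $\mathcal O(1)$ while $x$ remains in a fixed compact neighborhood of $\mathcal X$ on which $Q\neq0$. There $x'=\mathcal O(a\epsilon)$, so $x$ cannot leave this neighborhood within the period. By Section 3.1, the solution exists throughout the period, and (6) gives $w'=\mathcal O(1/\omega)$. The same argument applies on $[0,\pi/2]$, where the first held value is zero.

The output $y=Q(x+ad)$ satisfies $y=q+a\nabla Q(x_j)^Td+\mathcal O(a^2+a\epsilon)$, and $y'=\mathcal O(a)$ almost everywhere. Hence

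$$g=m\,(q+\mathcal O(a)),\qquad g'=qm'+\mathcal O(a),\qquad\langle g\rangle/a=\nabla Q(x_j)+\mathcal O(a+\epsilon). \tag{21}$$

*B. The Mean Sampling Error*

Let $s_*\in\{\pi,2\pi\}$, $u=s-s_*$ and $v=qm'(s_*)$. Since $m(s_*)=m''(s_*)=0$,

$$g'=v+\mathcal O(a+u^2),\qquad\|g\|=\|v\||u|\,(1+\mathcal O(a+u^2)). \tag{22}$$

Fix $\delta\in(0,\pi/4)$ so that $\|g'-v\|\le\|v\|/2$ and $\|g\|\ge\|v\||u|/2$ for $|u|\le2\delta$ and small $a$. By (5), $\|E\|\le C\rho/|u|$ there. At distance at least $\delta/2$ from both zeros, $E=\mathcal O(\rho)$.

Consider an event-free open interval in $|u|\le2\delta$. Let $h$ be its length, and let $r\ge h/2$ be the supremum of $|u|$ on it. The quarter of the interval next to its farthest end lies in $|u|\ge r/2$. Across this quarter $E$ changes by at least $\|v\|h/8$, while $\|E\|\le2C\rho/r$. Thus there is a constant $C_1$ such that

$$hr\le C_1^2\rho/2,\qquad h\le C_1\sqrt\rho. \tag{23}$$

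In particular, $E=\mathcal O(\sqrt\rho)$ on $|u|\le\delta$.

Let $\mathcal J$ be the union of the inter-event intervals contained in $C_1\sqrt\rho\le|u|\le\delta$. By (23), on each side of the zero, $\mathcal J$ is an interval. Its inner end has modulus in $[C_1\sqrt\rho,2C_1\sqrt\rho]$, and its outer end has modulus in $[\delta/2,\delta]$. The rest of $|u|\le\delta$ therefore contributes $\mathcal O(\rho)$ to $\int E$, and

$$\int_{\mathcal J}\frac{du}{|u|}=\ln(1/\rho)+\mathcal O(1).$$

Let $J\subset\mathcal J$ be one inter-event interval, of length $h$, and let $u$ be any point of $J$. By (23), all points of $J$ have modulus $|u|(1+\mathcal O(\rho/u^2))$, within a factor of two of $|u|$. Put $\psi(u)=a+u^2+\rho/u^2$. At the right end of $J$, by (22),

$$\|E\|=h\|v\|(1+\mathcal O(\psi)),\quad\|g\|=\|v\||u|(1+\mathcal O(\psi)),\quad\|g\|^2+w=\Lambda z_j(1+\mathcal O(\psi)).$$

All three correction factors are bounded above and bounded away from zero. Equality in (5) thus gives

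$$h=\frac{\rho\Lambda z_j}{\|v\|^2|u|}\,(1+\mathcal O(\psi(u))).$$

Since this holds for every $u\in J$,

$$\int_JE\,ds=-\frac{h^2}2\,(v+\mathcal O(\psi))=-\int_J\frac{\rho\Lambda z_j}{2|u|}\Big(\frac v{\|v\|^2}+\mathcal O(\psi(u))\Big)du .$$

Also $\int_{\mathcal J}\psi(u)|u|^{-1}du=\mathcal O(1+a\ln(1/\rho))$. Summing over the intervals and over both zeros, and using $\|m'(\pi)\|=\|m'(2\pi)\|$, we obtain

$$2\pi\langle E\rangle=-\frac{\rho\ln(1/\rho)\,\Lambda z_j}{2q}\;\frac{m'(\pi)+m'(2\pi)}{\|m'(2\pi)\|^2}+\mathcal O\big(\rho+a\rho\ln(1/\rho)\big).$$

Here $m_i'(\pi)+m_i'(2\pi)=2n_i(1+(-1)^{n_i})/\bar a_i$ and $\|m'(2\pi)\|^2=4\sum_ln_l^2\bar a_l^{-2}$. Comparison with (7) gives $\langle E\rangle/a=-(z_j/q)\,b+\mathcal O(\eta)$. Since $x_{j+1}-x_j=TK\langle g+E\rangle/a$, this and (21) prove (10).

*C. The Filter and the Number of Events*

No lower bound on $z_j$ is used until the last paragraph. For an arbitrary small $\delta>0$, let $B_\delta$ be the part of the period within distance $\delta$ of an endpoint or of a zero of $\|m\|\|m'\|$. There are finitely many such zeros, so $B_\delta$ has measure $\mathcal O(\delta)$. Keep $\delta$ fixed for now.

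Outside $B_{\delta/2}$, both $\|g\|$ and $\|qm'\|$ have positive lower bounds, and $\|E\|\le C_\delta\rho$. By (21), across an event-free interval of length $h$ in this region, $E$ changes by $h(\|qm'\|+\mathcal O(h+a))$. For small parameters, this excludes event-free intervals of length $C_\delta'\rho$, with $C'_\delta$ large enough.

Hence every inter-event interval that meets the period outside $B_\delta$ avoids $B_{\delta/2}$ and has length $o(1)$. On such an interval,

$$\|E\|\|g\|=(s-s_k)\,q^2\|m\|\|m'\|\,(1+o(1)),$$

where $m$ and $m'$ may be evaluated at any of its points. Equality in (5) shows that its length is

$$h=\rho\,\frac{q^2\|m\|^2+\Lambda z_j}{q^2\|m\|\|m'\|}\,(1+o(1)). \tag{24}$$

It also shows that the mean of $\|E\|\|g\|/\rho$ on the interval is $\frac12(q^2\|m\|^2+\Lambda z_j)+o(1)$.

On $B_\delta$, (5) bounds $\|E\|\|g\|/\rho$ independently of $\delta$. Letting first the parameters and then $\delta$ tend to zero gives

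$$\Big\langle\|g\|^2-\frac{\|E\|\|g\|}\rho\Big\rangle=\frac12\big(q^2\langle\|m\|^2\rangle-\Lambda z_j\big)+o(1).$$

Integrating (4) over the period now gives (9).

Finally, suppose that $z_j\ge z_-$. Equality in (5) separates consecutive events in the period by at least $c\rho$, with $c$ independent of $\delta$. So $B_\delta$ contains $\mathcal O(1+\delta/\rho)$ events. Each of the other inter-event intervals contributes $1=\int ds/h$ to the count. Substituting (24) and letting $\delta\to0$ proves (11). $\square$
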